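# QUANTUM HEAVY-TAILED LINEAR BANDITS: A SHARP MOMENT THRESHOLD AND SMALLER DIMENSION EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $d$-dimensional linear bandits in which actions are chosen classically, rewards are read through quantum oracles, and $\mathbb E|Y_a|^{1+\alpha}\le1$ for some $\alpha\in(0,1]$. Put $\beta=2\alpha/(1+\alpha)$. For general action sets, the minimax regret over $T$ queries was known to lie between $d^\beta T^{1-\beta}$ and $d^{1/2+\beta}T^{1-\beta}$, up to logarithms. We prove that the exponent $1/2+\beta$ is optimal if and only if $\alpha\ge1/2$. For every $\alpha<1/2$ we give an algorithm with a strictly smaller exponent on all compact action sets. For every $\alpha$ we prove a lower bound with exponent $\min\{1/2+\beta,7\beta/4\}$. For polynomially many actions we lower the exponent from $(1+\beta)/2$ to $\max\{1/2,\beta\}$ and show that this is optimal. The general-action algorithm accumulates small phases coherently across many actions, and it removes truncation bias with a guided Gaussian walk.

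## 1 INTRODUCTION

When rewards are heavy-tailed, part of each mean is carried by events that are seldom observed. A learner has to truncate them, which introduces bias (Bubeck et al., 2013). In a linear bandit, extrapolating from a few actions to all others can magnify that bias by $\sqrt d$.

With a quantum reward oracle, $q$ queries estimate one mean to accuracy about $q^{-\beta}$ (Wu et al., 2023). Wu et al. (2027) combined such estimates with experimental design. Their main linear-bandit theorem gives regret $\widetilde O(d^{(1+\beta)/2}(\log n)^\beta T^{1-\beta})$ for $n$ actions and $\widetilde O(d^{1/2+\beta}T^{1-\beta})$ for compact sets. Their lower bound is $\Omega(d^\beta T^{1-\beta})$. At $\alpha=1$ both upper exponents are optimal (Liu et al., 2026a;b).

For $\alpha<1$, these works leave open whether either exponent can be reduced. We settle this for both exponents and every $\alpha$.

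- **A smaller exponent for general action sets.** For each $\alpha<1/2$ we save a power of $d$, with no assumption on the geometry of the action set.
- **A sharp threshold.** For $\alpha\ge1/2$ no such saving is possible, even with quantum memory shared across actions.
- **The minimax rate for polynomially many actions.** For each $\alpha<1$ we improve the finite-action bound by a power of $d$ and prove a matching lower bound.

Table 1: Exponent of $d$ in the coefficient of $T^{1-\beta}$, as [lower bound, upper bound], for $\alpha<1$. The number $\lambda<1$ is defined in (1).

| Setting | Wu et al. (2027) | This paper |
|---|---|---|
| $\mathrm{poly}(d)$ actions | $[\beta,\ (1+\beta)/2]$ | exactly $\max\{1/2,\beta\}$ |
| General, $\alpha\ge1/2$ | $[\beta,\ 1/2+\beta]$ | exactly $1/2+\beta$ |
| General, $\alpha<1/2$ | $[\beta,\ 1/2+\beta]$ | $[\max\{1/2,7\beta/4\},\ \max\{\beta+\lambda/2,\ 1/2+\lambda\beta\}]$ |
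| Example: $\alpha=1/3$ | $[1/2,\ 1]$ | $[7/8,\ 13/14]$ |

Appendix A discusses related work and the origin of our tools. Appendices B and C contain the proofs.

## 2 PROBLEM SETTING

### 2.1 Heavy-tailed linear bandits

We use the model of Wu et al. (2027). The action set $\mathcal A$ is a fixed, known, compact subset of the unit ball of $\mathbb R^d$. Action $a$ has a fixed, finitely supported reward $Y_a$ with mean $\mu(a)=\langle a,\theta\rangle$, where $\|\theta\|_2\le1$. The learner knows $\alpha$ and $u$ such that $\mathbb E|Y_a|^{1+\alpha}\le u$ for all $a$. Its regret is
$$\mathsf{Reg}_T=\mathbb E\sum_{t\le T}\Big(\max_a\mu(a)-\mu(a_t)\Big).$$

Throughout, $d,T\ge2$ and
$$\beta=\frac{2\alpha}{1+\alpha},\qquad r=\frac1\beta,\qquad R=\lceil C_0\log(dT)\rceil,$$
where $C_0$ is a sufficiently large constant. The symbols $\widetilde O,\widetilde\Omega$ hide powers of $\log(dT)$ and constants depending on $\alpha$. They never hide $\log n$.

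### 2.2 Quantum reward-oracle model

Action $a$ comes with a unitary satisfying
$$\mathcal O_a|0\rangle|0\rangle=\sum_y\sqrt{\Pr(Y_a=y)}\,|y\rangle|\psi_{a,y}\rangle,$$
where the unit vectors $\psi_{a,y}$ are arbitrary. In round $t$ the learner picks $a_t$ classically and applies $\mathcal O_{a_t}$ or its inverse. Between rounds it may measure and apply any operation independent of the instance. It may also retain quantum memory.

## 3 QUANTUM HEAVY-TAILED LINEAR BANDITS

### 3.1 Lower bounds

**Theorem 3.1 (Lower bounds).** *Let $u=1$ and $\alpha\in(0,1]$.*

1. *On $\mathcal A=\{\pm d^{-1/2}\}^d$, every policy has an instance with*
$$\mathsf{Reg}_T=\widetilde\Omega\Big(\min\big\{T,\ d^{\min\{1/2+\beta,\,7\beta/4\}}\,T^{1-\beta}\big\}\Big).$$
2. *If $8\le n\le e^{d/24}$, there is a set of $n$ actions on which every policy has an instance with*
$$\mathsf{Reg}_T=\Omega\Big(\min\big\{T,\ n^\beta T^{1-\beta},\ \sqrt{d/\log n}\;T^{1-\beta}\big\}\Big).$$

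**Proof sketch.** For part 1, we split the mean of each action at random among rare events of different rarity. The amplitude $x$ of each event gets a hidden random sign. Then $q$ queries affect the learner's behavior only to order $(qx)^2$. If an action has been queried too little to resolve a component, a small change of $\theta$ can be absorbed in that component. Gaussian integration by parts turns this into a bound on the posterior mean. Part 2 uses nearly orthogonal actions. See Appendix B. □

### 3.2 Algorithms and improved regret bounds

**Algorithm 1 (Phased elimination).** Start from $\mathcal V=\mathcal A$. For $\ell=1,\dots,\lceil\log_2T\rceil$, with $\epsilon=2^{-\ell}$:

1. Estimate all means on $\mathcal V$ to accuracy $\epsilon$, querying only $\mathcal V$.
2. Discard the actions whose estimate is more than $2\epsilon$ below the largest.

Stop when the horizon is reached. If the phases end first, play any surviving action.

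This outer loop is standard. What is new is the implementation of step 1.

**Finite action sets.** We estimate every action in a design coarsely. We then correct the result by refining smaller and smaller random samples from the design (Proposition C.2).

**General action sets.** We apply the finite-action estimator only to a coarse net. Differences between actions and the net are predicted from the gradient of a smoothed, heavily truncated reward function. A guided walk first finds a point where this gradient has little bias. Coherent averaging then estimates it (Algorithm 2).

Define $G(L)=\max\{d^\beta L^{1/2},\ d^{1/2}L^\beta\}$, so that $G(d)=d^{1/2+\beta}$, and
$$\lambda=\begin{cases}(9-3\alpha)/(13-11\alpha),&1/3\le\alpha<1/2,\\ (1+3\alpha)/(2+\alpha),&1/7\le\alpha\le1/3,\\ (1+\alpha)/(1+5\alpha),&0<\alpha\le1/7.\end{cases}\tag{1}$$
In each case $2/3\le\lambda<1$.

**Theorem 3.2 (Improved regret).**

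1. *For every $\alpha\in(0,1]$ and every set of $n$ actions, there is a policy with*
$$\mathsf{Reg}_T=\widetilde O\Big(u^{\frac1{1+\alpha}}\,G(\min\{d,\log 2n\})\,T^{1-\beta}\Big).$$
2. *For every $\alpha<1/2$ and every compact action set, there is a policy with*
$$\mathsf{Reg}_T=\widetilde O\Big(u^{\frac1{1+\alpha}}\big(G(d^\lambda)\,T^{1-\beta}+d^3\big)\Big).$$

**Corollary 3.3 (Minimax rates).** *Let $u=1$.*

1. *For $T\ge d^9$, the worst-case minimax regret over compact action sets is $\widetilde\Theta(d^{1/2+\beta}T^{1-\beta})$ if and only if $\alpha\ge1/2$.*
2. *Fix $c\ge1$, and let $d\le n\le d^c$ and $T\ge Cn$. The worst-case minimax regret over sets of at most $n$ actions is*
$$\widetilde\Theta\big(\max\{d^\beta,\min\{n^\beta,\sqrt d\}\}\,T^{1-\beta}\big).$$

*Proof.* Part 1 combines Theorems 3.1(1) and 3.2, with Theorem 3.2(1) applied to a fine net. Part 2 combines Theorems 3.1(2) and 3.2(1) with two results of Wu et al. (2027, Theorems 3.2 and 4.1). These are the upper bound $\widetilde O(n^\beta T^{1-\beta})$ for $n$ arms and the lower bound $\Omega(d^\beta T^{1-\beta})$ for $d$ actions. □

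**Remark 3.4 (Why the threshold is $1/2$).** A reward component of mean size $\eta$ takes $\eta^{-r}$ queries to resolve. However, a phase $\varphi<1$ proportional to it takes only $\sqrt\varphi\,\eta^{-r}$ queries. Averaging the component over actions to accuracy $\sigma$ therefore costs $(\eta/\sigma)^{3/2}\eta^{-r}$, whereas separate estimates cost $(\eta/\sigma)^2\eta^{-r}$. Coarse components are the cheaper source of information exactly when $r>3/2$, that is, when $\alpha<1/2$.

## 4 CONCLUSION

We determined for which moments the two known dimension exponents can be improved, and improved them in all those cases. For general action sets and $\alpha<1/2$ our bounds do not match. The gap shrinks from $d^{1/2}$ to less than $d^{1/5}$, and the exact exponent remains open. Theorem 3.2(2) also has an additive $d^3$ term, and we do not claim that its policy is computationally efficient.

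## A RELATED WORK

**Classical bandits.** Tajdini et al. (2025) study the corresponding classical dimension gap. Nearly orthogonal actions are the standard example for the $\sqrt d$ magnification of bias (Lattimore et al., 2020), and Theorem 3.1(2) adapts that example.

**Quantum bandits.** The model is due to Wan et al. (2023). For bounded rewards, Liu et al. (2026a) introduced elimination with small-support designs. Liu et al. (2026b) obtained the factor $d\sqrt{\log n}$, and proved the $d^{3/2}$ lower bound through posterior Fisher information. Our lower bound is also of Bayesian Cramér–Rao type. It adds a multiscale instance, a bounded test field, and a second-order form of the hybrid argument of Bennett et al. (1997).

**Estimation tools.** Proposition C.2 is an instance of multilevel Monte Carlo (Giles, 2008). Cornelissen et al. (2022) combined linear amplitude amplification, the phase conversion of Gilyén et al. (2019), and the algorithm of Jordan (2005). We use that combination across classically chosen oracles. Symmetrizing phase estimation by a random shift follows van Apeldoorn et al. (2023). The walk in Lemma C.6 is inspired by the Föllmer drift (see Lehec, 2013).

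## B PROOFS OF THE LOWER BOUNDS

### B.1 A multiscale instance

Let $\kappa=\min\{1/2+\beta,7\beta/4\}$ and
$$\epsilon=R^{-5}\min\{1,d^\kappa T^{-\beta}\},\qquad\delta=\epsilon/\sqrt d,\qquad m=\lceil\log_4d\rceil.$$
Put $\sigma_0=0$. For $1\le j\le m+1$ put
$$\sigma_j=2^jR\delta,\qquad\eta_j=R\sigma_j,\qquad x_j=(10R\eta_j)^r\le40/R^2.$$
Define thresholds $n_j=4^{-j}RT/d$ for $0\le j\le m$, and $n_{m+1}=0$. Since $2^{m+1}\le4\sqrt d$ and $\kappa r=\min\{1+r/2,7/4\}$,
$$\Gamma:=\max_j\,2^{-3j/2}Tx_j/d\le T(40R^3\epsilon)^rd^{-\kappa r}\le40/R^2.$$
Consequently,
$$n_{j-1}x_j\le4R\Gamma\le1,\qquad \delta RT\,\frac{n_{j-1}x_j^2}{\eta_j}\le4d\,\Gamma^2.\tag{2}$$

Draw $\theta=\delta w$ with $w\sim N(0,I_d)$. Independently, for each action $a$ and each $j\le m$, draw $y_{a,j}\sim N(0,\sigma_j^2-\sigma_{j-1}^2)$. Set
$$y_{a,m+1}=\langle a,\theta\rangle-\sum_{j\le m}y_{a,j}.$$

Fix a smooth $\chi$ with $|\chi|\le2$, $|\chi'|\le1$, and $\chi(s)=s$ on $[-1,1]$. Define $\vartheta_j(y)\in[0,\pi/2]$ by
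$$\sin^2\vartheta_j(y)=x_j^2\big(3+\chi(y/\eta_j)\big).$$
Then $\vartheta_j\le Cx_j$ and $|\vartheta_j'|\le Cx_j/\eta_j$.

The oracle of $a$ has $m+1$ auxiliary qubits. It rotates qubit $j$ by $\omega_{a,j}\vartheta_j(y_{a,j})$, where the $\omega_{a,j}$ are independent uniform signs drawn once. From the bits $b_j$, a fixed unitary then computes the reward
$$Y_a=\sum_{j\le m+1}\eta_j(x_j^{-2}b_j-3).$$
Minkowski's inequality gives $\|Y_a\|_{1+\alpha}\le\sum_j(5\eta_jx_j^{-\beta}+3\eta_j)\le1$. The mean equals $\langle a,\theta\rangle$ whenever $|y_{a,j}|\le\eta_j$ for all $j$.

We first analyze this random model, measuring regret by $\theta$. Section B.3 repairs the exceptional draws. We twice use the following fact: when an action is selected for the first time, its variables $(y_{a,j})_{j\le m}$ still have their prior law.

### B.2 A second-order hybrid bound

Let $\tau=(a_1,\dots,a_T)$, and let $N_a$ count the occurrences of $a$. Let $\tau^{a,n}$ be $\tau$ cut at the first selection that raises this count above $n$, before the associated query. If there is no such selection, $\tau^{a,n}=\tau$.

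Write $P$ for probability given $y$, averaged over the signs. Write $\partial_{a,j}=\partial/\partial y_{a,j}$, treating all $m+1$ variables as free.

**Lemma B.1.** *If $nx_j\le1$, then*
$$\sum_{\tau^{a,n}}|\partial_{a,j}P(\tau^{a,n})|\le C\,\frac{nx_j^2}{\eta_j}\,\mathbb E[N_a\mid y].$$

*Proof.* Fix all angles except the angle $\vartheta$ of qubit $j$ of action $a$. Let $Q(\vartheta)$ be the law of $\tau^{a,n}$, and let $S(\vartheta)=\sum_{1\le i\le n}\Pr_\vartheta(N_a\ge i)$.

The law $Q$ is produced by quantum channels acting on the classical history and the quantum memory. Only the first $\lfloor n\rfloor$ queries to $a$ involve $\vartheta$. Differentiating the $i$th of them inserts a commutator with a Pauli operator, on the branches where that query occurs. These branches have total trace at most $\Pr_\vartheta(N_a\ge i)$. A commutator at most doubles the trace norm, and later channels do not increase it. Hence
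$$\|Q'\|_1\le2S,\qquad\|Q''\|_1\le4\sum_{i,i'\le n}\Pr\nolimits_\vartheta(N_a\ge\min\{i,i'\})\le8nS.$$

Since $S$ is the mean of a function of $\tau^{a,n}$ bounded by $n$, we have $|S'|\le2nS$. Let $\vartheta_0=\vartheta_j(y_{a,j})$, so that $n\vartheta_0\le C$. By Grönwall's inequality, $S$ varies by at most a constant factor on $[-\vartheta_0,\vartheta_0]$.

After averaging over $\omega_{a,j}$, the derivative to be bounded is $\frac12\vartheta_j'(y_{a,j})\,(Q'(\vartheta_0)-Q'(-\vartheta_0))$. Its norm is at most $|\vartheta_j'|\,\vartheta_0\max\|Q''\|_1$, with the maximum taken over that interval. Averaging over the other signs finishes the proof. □

### B.3 From sensitivity to regret

Let $\hat w=\mathbb E[w\mid\tau]$.

**Lemma B.2 (A bounded test field).** *There are bounded Lipschitz maps $\Phi_\tau:\mathbb R^d\to\mathbb R^d$ such that $\Phi=\Phi_\tau(w)$ satisfies:*

1. *$\|\Phi\|_2\le\|w-\hat w\|_2$;*
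2. *$\langle a,\Phi\rangle=0$ if $N_a>n_0$, and $|\langle a,\Phi\rangle|\le2R$ if $N_a>0$;*
3. *$\mathbb E\operatorname{div}\Phi\ge0.95\,d$.*

*Proof.* Let $E$ be the orthogonal complement of the actions with $N_a>n_0$, so that $\dim E\ge d-d/R$. Let $\xi$ be the projection of $w-\hat w$ onto the ball of radius $10\sqrt d$. With $\nu=e^{-R}/(100T)$, define
$$\Phi=\arg\min_{\phi\in E}\Big\{\tfrac12\|\phi-\xi\|_2^2+\nu\sum_{t\le T}\cosh\langle a_t,\phi\rangle\Big\}.$$
This is a proximal map composed with a projection, so it is 1-Lipschitz in $w$.

Put $s_t=\langle a_t,\Phi\rangle$. Optimality gives
$$\|\Phi\|_2^2+\nu\sum_ts_t\sinh s_t=\langle\xi,\Phi\rangle.$$
This proves item 1. It also gives $\nu\sum_ts_t\sinh s_t\le25d$, which implies $|s_t|\le2R$.

Since $\cosh s\le e^R+2s\sinh(s)/R$, we get $\nu\sum_t\cosh s_t\le0.01+50d/R$. The Jacobian of $\xi\mapsto\Phi$ is $(I+H)^{-1}\Pi_E$, where $H=\nu\sum_t\cosh(s_t)\,\Pi_Ea_ta_t^\top\Pi_E$. Its trace is at least $\dim E-\operatorname{tr}H\ge0.98d$.

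By Markov's inequality, $\|w-\hat w\|_2<10\sqrt d$ with probability at least $0.99$, and then this trace equals $\operatorname{div}\Phi$. Otherwise $\operatorname{div}\Phi\ge-d$. Item 3 follows. □

**Lemma B.3.** $\big|\mathbb E[\langle w,\Phi\rangle-\operatorname{div}\Phi]\big|\le d/100$.

*Proof.* For $j\le m$ define
$$Z_{a,j}=\frac1{\sigma_j^2}\sum_{i\le j}y_{a,i},\qquad D_{a,j}=\sum_{i\le j}\frac{\sigma_i^2-\sigma_{i-1}^2}{\sigma_j^2}\,\partial_{a,i}.$$
Set $Z_{a,m+1}=0$, $D_{a,m+1}=\partial_{a,m+1}$, and $e_{a,j}=Z_{a,j}-Z_{a,j+1}$. The variable $e_{a,j}$ is a centered Gaussian with variance at most $\sigma_j^{-2}$.

Let $\mathbb E_0$ be expectation under the prior. Let $\mathbb E_a$ integrate only $(y_{a,i})_{i\le m}$. Increasing $y_{a,i}$ decreases $y_{a,m+1}$ at the same rate. Gaussian integration by parts therefore gives $\mathbb E_a[Z_{a,j}P]=\mathbb E_a[(D_{a,j}-D_{a,m+1})P]$, for the probability $P$ of any full or cut sequence. Hence
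$$\mathbb E_a[e_{a,j}P]=\mathbb E_a[(D_{a,j}-D_{a,j+1})P].\tag{3}$$

Each $D_{a,j}$ is a convex combination of the $\partial_{a,i}$ with $i\le j$, and $x_i^2/\eta_i$ increases with $i$. For $n\le n_{j-1}$, Lemma B.1, equation (2) and $\sum_aN_a=T$ yield
$$\delta R\sum_a\mathbb E_0\sum_{\tau^{a,n}}|D_{a,j}P(\tau^{a,n})|\le Cd\,\Gamma^2.\tag{4}$$

Integration by parts in $w$ gives
$$\mathbb E[\langle w,\Phi\rangle-\operatorname{div}\Phi]=\delta\sum_\tau\sum_a\mathbb E_0\big[\langle a,\Phi_\tau\rangle D_{a,m+1}P(\tau)\big].$$
Only actions with $0<N_a\le n_0$ contribute. For these, define $j(a)$ by $n_{j(a)}<N_a\le n_{j(a)-1}$. Since $\Phi_\tau$ depends only on $w$, we may telescope (3). The right side becomes
$$\delta\sum_{\tau,a}\mathbb E_0\big[\langle a,\Phi_\tau\rangle D_{a,j(a)}P(\tau)\big]-\delta\sum_{j\le m}\mathbb E\Big\langle\Phi,\sum_{a:N_a>n_j}e_{a,j}\,a\Big\rangle.\tag{5}$$
A sequence with $j(a)=j$ is not cut at threshold $n_{j-1}$. By (4) and Lemma B.2, the first term is at most $C(m+1)d\,\Gamma^2$ in absolute value.

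For the second term, fix $j$. List the actions $a^{(1)},a^{(2)},\dots$ in the order in which their counts exceed $n_j$. There are at most $T/n_j$ of them. Put $e_i=e_{a^{(i)},j}$, with $e_i=0$ past the end of the list. Let $\mathcal G_i$ be generated by $e_1,\dots,e_{i-1}$ and the action sequence up to the $i$th crossing. Put $\bar e_i=\mathbb E[e_i\mid\mathcal G_i]$.

*Martingale part.* The vectors $(e_i-\bar e_i)a^{(i)}$ are martingale differences, so
$$\mathbb E\Big\|\sum_i(e_i-\bar e_i)a^{(i)}\Big\|_2^2\le\frac T{n_j}\,\mathbb E\max_{a:N_a>0}e_{a,j}^2\le\frac{CT\log(2T)}{n_j\sigma_j^2}.$$
The last step holds because at most $T$ actions are selected, each having its prior law at first selection. By Cauchy–Schwarz and $\mathbb E\|\Phi\|_2^2\le d$, this part contributes at most $Cd\sqrt{\log(2T)/R^3}$ to (5).

*Predictable part.* On the event $a^{(i)}=a$, the information in $\mathcal G_i$ is determined by $\tau^{a,n_j}$, $w$, and the variables of the other actions. Jensen's inequality gives
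$$\mathbb E\sum_i|\bar e_i|\le\sum_a\mathbb E_0\sum_{\tau^{a,n_j}}\big|\mathbb E_a[e_{a,j}P(\tau^{a,n_j})]\big|.$$
Apply (3), and then (4) at levels $j$ and $j+1$. As $|\langle a^{(i)},\Phi\rangle|\le2R$, this part contributes at most $Cd\,\Gamma^2$.

In total, (5) is at most $C(m+1)d\,(\Gamma^2+\sqrt{\log(2T)/R^3})$ in absolute value. This is below $d/100$ when $C_0$ is large. □

**Proof of Theorem 3.1(1).** The two lemmas give
$$0.94d\le\mathbb E\langle w,\Phi\rangle\le\big(d\,\mathbb E\|w-\hat w\|_2^2\big)^{1/2}.$$
Thus $\mathbb E\|\hat w\|_2^2\le d/8$, and $\mathbb E\langle a_t,\theta\rangle=\delta\,\mathbb E\langle a_t,\hat w\rangle\le\epsilon/\sqrt8$. On the other hand, $\mathbb E\max_a\langle a,\theta\rangle=\epsilon\sqrt{2/\pi}$. The expected regret is therefore at least $0.4\epsilon T$.

It remains to make every draw a valid instance. If $\|\theta\|_2>R\epsilon$, substitute the zero instance. Otherwise, for each action with $|y_{a,j}|>\eta_j/2$ for some $j\le m$, reset $y_{a,1},\dots,y_{a,m}$ to zero and recompute $y_{a,m+1}$. Now $|y_{a,m+1}|\le R\epsilon+\eta_m\le\eta_{m+1}$ for all $a$, so all means are linear.

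The original and repaired runs can be coupled to agree unless $\|\theta\|_2>R\epsilon$ or an altered action is selected. This has probability at most $R^{-2}+2Tme^{-R^2/8}$. The original regret has $L_2$ norm at most $2\epsilon T$. By Cauchy–Schwarz, the repaired instances have average regret at least $0.3\epsilon T$. □

### B.4 Finite action sets

**Proof of Theorem 3.1(2).** Let $\gamma=\sqrt{6\log n/d}\le1/2$. By Hoeffding's inequality and a union bound, there are $n$ normalized sign vectors $v_i$ with $|\langle v_i,v_{i'}\rangle|\le\gamma$ for $i\ne i'$. These are the actions. Instance $i$ has $\theta=\epsilon v_i$, where
$$\epsilon=\min\{1,\ (16T)^{-\beta}\min\{n^\beta,1/\gamma\}\}.$$

An action of mean $\mu\ne0$ pays $\operatorname{sgn}(\mu)|\mu|^{-1/\alpha}$ with probability $|\mu|^{2r}$, and zero otherwise. Its $(1+\alpha)$th moment is one. Its oracle can be taken to be a planar rotation within $2|\mu|^r$ of the identity in operator norm. Actions of mean zero, including all actions of the null instance $\theta=0$, have the identity oracle.

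Replace the null oracles by those of instance $i$ one round at a time, starting from the last round. The total variation distance between the two laws of $\tau$ is then at most $2\sum_a\mathbb E_{\rm null}[N_a]\,|\epsilon\langle a,v_i\rangle|^r$. Averaged over $i$, this is at most $2T\epsilon^r(1/n+\gamma^r)\le1/4$.

So the optimal action is played at most $T/n+T/4\le T/2$ times on average. Every other action has gap at least $\epsilon/2$, and the average regret is at least $\epsilon T/4$. □

## C ALGORITHMS AND PROOFS FOR THE UPPER BOUNDS

Dividing rewards by $u^{1/(1+\alpha)}$, we assume $u=1$. Replacing $\mathcal A$ by a sufficiently fine finite net adds at most one to the regret, so we also assume $\mathcal A$ is finite. No bound on $\|\theta\|_2$ is used after this.

A quantity is *negligible* if, for any prescribed $C$, it can be made at most $(dT)^{-C}$ at the price of logarithmic factors. All query counts and inverse accuracies below are polynomial in $dT$. The notation of Appendix B is not carried over.

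### C.1 Elimination and finite action sets

Suppose step 1 of Algorithm 1 costs $\widetilde O(G^r\epsilon^{-r}+D)$ queries. Suppose also that it fails with negligible probability whenever the means on $\mathcal V$ differ by at most $8\epsilon$.

Absent failures, the best action survives, and every survivor of a phase has gap at most $4\epsilon$. By induction, all gaps during a phase are at most $8\epsilon$. Since $\min\{T,X\}\le T^{1-\beta}X^\beta$, each phase contributes regret $\widetilde O(GT^{1-\beta}+D)$. After the last phase, gaps are at most $4/T$. Therefore
$$\mathsf{Reg}_T=\widetilde O(GT^{1-\beta}+D).\tag{6}$$

**Lemma C.1 (Known tools).**

1. *(Wu et al., 2023.) One mean can be estimated to accuracy $\rho\le1$, with negligible failure probability, from $\widetilde O(\rho^{-r})$ queries.*
2. *(Wu et al., 2027, Lemma C.4.) Every finite $\mathcal N\subset\mathbb R^d$ carries a distribution $\pi$ with support size $O(d)$ and the following property. For each $a\in\mathcal N$ there are known weights $w_a$ with $a=\mathbb E_{v\sim\pi}[w_a(v)v]$ and $\mathbb E_\pi w_a^2\le c_1d$.*

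**Proposition C.2.** *Let $\epsilon\le1/2$ and $L=\min\{d,\log2|\mathcal N|\}$. All means on $\mathcal N$ can be estimated to accuracy $\epsilon$, with negligible failure probability, from $\widetilde O(G(L)^r\epsilon^{-r})$ queries to $\mathcal N$.*

*Proof.* Put $\rho_*=\epsilon/(2\sqrt{c_1d})$. If $\hat\mu$ is $\rho_*$-accurate on the support of $\pi$, then $|\mathbb E_\pi[w_a\hat\mu]-\mu(a)|\le\epsilon/2$ by Cauchy–Schwarz. When $L=d$, we compute such a $\hat\mu$ directly.

Otherwise let $\rho_j=2^{-j}\epsilon/\sqrt L$, and let $m$ be the first index with $\rho_m\le\rho_*$. Imagine a table of independent $\rho_j$-accurate estimates $\hat\mu_j(v)$, for all support points $v$ and all $j\le m$. We pay only for the entries we read. Condition on the table, all of whose entries are accurate except with negligible probability. We have
$$\mathbb E_\pi[w_a\hat\mu_m]=\mathbb E_\pi[w_a\hat\mu_0]+\sum_{j=1}^m\mathbb E_\pi[w_a(\hat\mu_j-\hat\mu_{j-1})].$$

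Compute the first term exactly, at cost $\widetilde O(dL^{r/2}\epsilon^{-r})$. The $j$th integrand has second moment at most $9c_1d\rho_j^2$. Draw $\widetilde O(Ld\rho_j^2/\epsilon^2)$ points from $\pi$, shared by all $a$. Median-of-means with $\widetilde O(L)$ groups then estimates the $j$th term to accuracy $\epsilon/(2m)$, for all $a$ at once.

Level $j$ costs $\widetilde O(Ld\,\epsilon^{-2}\rho_j^{2-r})$. This is monotone in $\rho_j\in[\rho_*/2,\epsilon/\sqrt L]$. At the endpoints it is of order $d^{r/2}L\epsilon^{-r}$ and $dL^{r/2}\epsilon^{-r}$, whose maximum is $G(L)^r\epsilon^{-r}$. □

With (6), this proves Theorem 3.2(1).

### C.2 Coherent averaging across actions

From now on $r>3/2$, and the means on $\mathcal V$ differ by at most $8\epsilon$. For $j\ge0$ define
$$\eta_j=2^{-j}\epsilon,\qquad f_j(a)=\mathbb E\big[Y_a\mathbf 1\{|Y_a|\le\eta_j^{-1/\alpha}\}\big].$$
The moment bound gives $|f_j-\mu|\le\eta_j$.

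**Lemma C.3 (Cornelissen et al., 2022, Proposition 2.10 and Lemma 2.11).** *Let a unitary $V$ raise a flag with probability $p$.*

1. *If $\gamma\ge1$ and $\gamma\sqrt p\le1/2$, then $O(\gamma\log(1/\zeta))$ uses of $V,V^\dagger$ produce a flag amplitude within $\zeta$ of $\gamma\sqrt p$.*
2. *If $p=p_c$ depends on a basis state $|c\rangle$, then $O(t+\log(1/\zeta))$ uses implement $|c\rangle\mapsto e^{itp_c}|c\rangle$ to error $\zeta$.*

Both constructions alternate $V$ and $V^\dagger$ with known gates. Any control can be placed on the known gates, so controlled reward oracles are not needed.

**Lemma C.4 (Weighted sums).** *Let $a_1,\dots,a_M$ be actions, and let $v_1,\dots,v_M\in\mathbb R^k$ be known vectors with $\|v_l\|_2\le s\rho$. Put $S=\sum_lv_lf_j(a_l)$. Then*
$$\widetilde O\Big(M+M\eta_j^{-r}\big(\sqrt{s\eta_j}+s\eta_j\big)\Big)$$
*queries produce an output within negligible total variation of $S+\xi$, where $\xi$ has independent symmetric coordinates bounded by $\rho$.*

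*Proof.* We first implement $|c\rangle\mapsto e^{icsf_j(a)}|c\rangle$ for one action and $c\in[-1,1]$.

Split the truncated reward by sign and magnitude into $\widetilde O(1)$ pieces $\pm Z$. For each piece, either $0\le Z\le b=1$, or $Z\in\{0\}\cup(b/2,b]$ for a power of two $b\le2\eta_j^{-1/\alpha}$. One query and a rotation raise a flag with probability $p=\mathbb EZ/b\le2b^{-1-\alpha}$. Amplify by
$$\gamma=\max\{1,\min\{\sqrt{sb},\ b^{(1+\alpha)/2}/3\}\},$$
doing nothing if $\gamma=1$. Multiply the flag probability by $|c|$ and convert it to a phase with $t=sb/\gamma^2$. The inverse circuit handles negative phases. The cost is
$$\widetilde O(\gamma+sb/\gamma)=\widetilde O\big(1+\sqrt{sb}+sb^{(1-\alpha)/2}\big)=\widetilde O\big(1+\eta_j^{-r}(\sqrt{s\eta_j}+s\eta_j)\big).$$

Next we read off $S$. Take a large integer $N\ge8Ms$ and put $P=N\rho/2$, so that $P\ge4\|S\|_\infty$. Prepare the uniform superposition over $w\in\{-\frac{N-1}2,\dots,\frac{N-1}2\}^k$. Draw $U$ uniformly from $[0,P]^k$. Apply the phase $e^{2\pi i\langle w,S+U\rangle/P}$, one action at a time.

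The coefficient of $f_j(a_l)$ in this phase is $2\pi\langle w,v_l\rangle/P$. By Hoeffding's inequality it is $\widetilde O(s)$ outside a negligible fraction of the grid. Clipping it there changes the state negligibly. The first step therefore applies with $s$ enlarged by logarithmic factors, and the cost does not grow with $N$.

Apply the inverse Fourier transform to each coordinate, measure, rescale, and subtract $U$ modulo $P$. The ideal state is a product state, so the coordinate errors are independent. Because of the random shift, each has the symmetric density
$$\frac{\sin^2(\pi Nx/P)}{NP\sin^2(\pi x/P)},\qquad|x|\le P/2.$$
An error exceeds $y$ in absolute value with probability at most $\rho/(4y)$. For large $N$, wrap-around therefore has negligible probability.

Take coordinatewise medians of an odd number $\widetilde O(1)$ of runs. Their errors are independent and symmetric, and exceed $\rho$ with negligible probability. Conditioning each on being at most $\rho$ in absolute value preserves both properties. □

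Write $X\preceq X'$ if $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for every convex $\phi$. Below, $g$ denotes a standard Gaussian vector. By convexity, $X\preceq sg$ and $X'\preceq s'g$ imply $X+X'\preceq(s+s')g$, whatever the dependence between $X$ and $X'$.

**Lemma C.5 (Coherent averaging).** *Suppose the learner can sample a tuple $(g,c,a,a')$ with $g\sim N(0,I_k)$, $|c|\le1$ and $a,a'\in\mathcal V$. Let $\sigma\le\eta_j/\sqrt k$. Up to negligible total variation, $\mathbb E[g\,c\,(f_j(a)-f_j(a'))]$ can be estimated with error $\preceq\sigma g$ from*
$$\widetilde O\big(k^{1/4}\sigma^{-3/2}\eta_j^{3/2-r}+\epsilon^2/\sigma^2\big)\ \text{queries}.$$

*Proof.* Put $f_{-1}=0$ and $\Delta_i=(f_i-f_{i-1})(a)-(f_i-f_{i-1})(a')$. Then $|\Delta_i|\le10\eta_i$, and the target is $\sum_{i\le j}\mathbb E[gc\Delta_i]$.

Let $\sigma'=\sigma/(5(j+1))$. For level $i$, draw $M_i=\lceil(20\eta_i/\sigma')^2\rceil$ tuples. By symmetrization and the contraction principle, the error of the empirical mean is $\preceq20\eta_iM_i^{-1/2}g\preceq\sigma'g$.

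This empirical mean is a difference of at most two sums of the form in Lemma C.4. Estimate each with $\rho=\sigma'$. Each resulting error is $\preceq\sigma'\varepsilon\preceq2\sigma'g$, where $\varepsilon$ is a vector of independent signs. The total error over all levels is thus $\preceq\sigma g$.

Except with negligible probability, the weights have norm $\widetilde O(\sqrt k/M_i)$. We may therefore take $s\eta_i=\widetilde O(\sqrt k\,\sigma/\eta_i)=\widetilde O(1)$. Level $i$ costs $\widetilde O(\eta_i^2/\sigma^2+k^{1/4}\sigma^{-3/2}\eta_i^{3/2-r})$. Since $r>3/2$, the second term is largest at $i=j$. □

### C.3 Removing the truncation bias

Assume $|\mathcal V|\ge2$. Let $K=\operatorname{conv}(\mathcal V-\mathcal V)$, and work in its span, of dimension $k\le d$. Let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $\|\cdot\|_*$ be its dual.

The $\ell$-position theorem of Figiel, Tomczak-Jaegermann and Pisier (see Pisier, 1989, Chapters 2–3) provides linear coordinates in which
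$$\mathbb E\|g\|_K=1,\qquad\mathbb E\|g\|_*\le W:=Cd\log(2d).$$
We use these coordinates from now on, and $\theta$ denotes the vector with $\mu(a)-\mu(a')=\langle\theta,a-a'\rangle$ on $\mathcal V$. The normalization makes $\|\cdot\|_K$ a $\sqrt{\pi/2}$-Lipschitz function. Hence $\mathbb E\|g\|_K^2\le4$ and $\Pr(\|g\|_K>1+t)\le e^{-t^2/\pi}$.

For each $x$, measurably choose a distribution $q_x$ on pairs from $\mathcal V$ with $x=\|x\|_K\,\mathbb E_{q_x}[a-a']$. Define
$$F_j(x)=\|x\|_K\big(\mathbb E_{q_x}[f_j(a)-f_j(a')]-3\eta_j\big),\qquad h_j(x)=F_j(x)-\langle\theta,x\rangle.$$
The known penalty $3\eta_j$ makes the error one-sided:
$$-5\eta_j\|x\|_K\le h_j(x)\le-\eta_j\|x\|_K.\tag{7}$$

If $\|x\|_K\le3R$, we can estimate $F_j(x)$ with error $\preceq N(0,\eta_j^2)$ from
$$\widetilde O(\eta_j^{-r}+\epsilon^2/\eta_j^2)\ \text{queries}.\tag{8}$$
Indeed, apply Lemma C.5 in dimension one, with $c=\operatorname{sgn}g$, an independent pair drawn from $q_x$, and $\sigma=\eta_j/(4R)$.

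A *location* is a pair $z=(x,v)$ with $\|x\|_K\le R$ and $v\in[1,2]$. The smoothed gradient of $F_j$ at $z$ is
$$v^{-1/2}\,\mathbb E[gF_j(x+\sqrt v\,g)]=\theta+b_j(z),\qquad b_j(z)=v^{-1/2}\,\mathbb E[g\,h_j(x+\sqrt v\,g)].$$
By (7) and Bessel's inequality, $\|b_j(0,1)\|_2\le10\eta_j$. The next lemma finds a location where a coarse truncation has nearly as little bias as a fine one.

**Lemma C.6 (Guided walk).** *Let $J\le m$, $2^m\le\mathrm{poly}(dR)$ and $R\ge10(9m+100)$. With probability at least $0.9$, one can find a location $z$ with $\|b_J(z)\|_2\le\sqrt R\,\eta_m$. The number of queries is*
$$\widetilde O\big(\eta_m^{-r}+(\eta_J/\eta_m)^4\eta_J^{-r}+(\epsilon/\eta_m)^4\big).$$

*Proof.* Start with the location $(0,1)$ at level $m$. For $j=m-1,\dots,J$, the following stage turns a location $z'=(x',v')$ for level $j+1$ into one for level $j$. Put
$$b'=b_{j+1}(z'),\qquad A=20R\eta_j,\qquad\sqrt N=2A\eta_j/\eta_m^2.$$

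*The stage.* Let $x_0=0$ and $v_t=2-t/N$. At step $t=0,\dots,N-1$, draw $g$. Let $U_t(g)$ be the odd part, as a function of $g$, of
$$v_t^{-1/2}F_j(x_t+\sqrt{v_t}\,g)-v'^{-1/2}F_{j+1}(x'+\sqrt{v'}\,g).$$
If $\|g\|_K\le R$, estimate $U_t(g)$ by four applications of (8). Otherwise use the estimate zero. Draw a sign $s_t$ whose mean is the estimate divided by $A$, clipped to $[-1,1]$. Set
$$x_{t+1}=x_t+s_tg/\sqrt N.$$
Abort the whole procedure if $\|x_{t+1}\|_K>R$. If all $N$ steps are completed, return $z=(x_t,v_t)$ for a uniformly random $t<N$.

*The signs.* The terms containing $\theta$ cancel in $U_t$. With $b_t=b_j(x_t,v_t)$, this and (7) give
$$\mathbb E[gU_t(g)]=b_t-b',\qquad|U_t(g)|\le8\eta_j(R+\|g\|_K).$$
When $\|g\|_K\le R$, clipping requires an estimation error above $4R\eta_j$, and that error is $\preceq N(0,4\eta_j^2)$. So, given the past, $y_t(g)=\mathbb E[s_t\mid g]$ differs negligibly from $U_t(g)/A$ in $L_2$. We make the difference at most $1/N$.

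*The potential.* Let $\phi(g)=h_j(x_t+\sqrt{v_t}\,g)$ and $H_t=\mathbb E_g\phi$. By (7), $\|b_t\|_2\le\|\phi\|_{L_2}\le A$. Put $\varrho=(Nv_t)^{-1/2}$ and
$$\mathsf T\phi(g)=\mathbb E_{g'}\,\phi\big(\varrho g+\sqrt{1-\varrho^2}\,g'\big).$$
Then $H_{t+1}=\mathsf T\phi(s_tg)$. The even part of $\mathsf T\phi$ does not depend on the sign and has mean $H_t$.

The operator $\mathsf T$ multiplies the Hermite component of degree $i$ by $\varrho^i$. So the odd part of $\mathsf T\phi$ equals $\langle b_t,g\rangle/\sqrt N$, plus a remainder of $L_2$ norm at most $AN^{-3/2}$. Multiplying the odd part by $y_t$ and averaging gives
$$\mathbb E[H_{t+1}-H_t\mid\text{past}]\ge\frac{\langle b_t-b',b_t\rangle}{A\sqrt N}-\frac{2A}{N^{3/2}}\ge\frac{\|b_t\|_2^2-\|b'\|_2^2}{2A\sqrt N}-\frac{2A}{N^{3/2}}.$$

By (7) and Jensen's inequality, $H_0\ge-8\eta_j$ and $H_t\le-\eta_j\|x_t\|_K$. Sum the increments until the stage ends or aborts, and divide by $\eta_j$. Since $2A/\sqrt N=\eta_m^2/\eta_j\le\eta_j$, we obtain, given $z'$,
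$$R\Pr(\text{abort})+\frac{\mathbb E[\|b_j(z)\|_2^2\,\mathbf 1\{\text{no abort}\}]}{\eta_m^2}\le9+\frac{\|b'\|_2^2}{\eta_m^2}.$$

*All stages.* These inequalities telescope, because the coefficient of $\|b'\|_2^2/\eta_m^2$ is one. Over the whole procedure, the left side with $j=J$ is at most $9m+100\le R/10$. Markov's inequality gives the stated probability.

Stage $j$ has $\widetilde O((\eta_j/\eta_m)^4)$ steps, each of cost (8). The quantity $\eta_j^{4-r}$ is largest at $j=J$ or at $j=m$, which gives the query bound. □

### C.4 General action sets

Let $L=d^\lambda$ and $\rho=C_1W/\sqrt L$. Let $\mathcal N$ be a maximal $\rho$-separated subset of $\mathcal V$, in the Euclidean norm of the coordinates above. Sudakov's inequality gives $\rho\sqrt{\log|\mathcal N|}\le C_1W$ for a universal constant $C_1\ge1$. Thus $\log|\mathcal N|\le L$. Every $a\in\mathcal V$ has some $\bar a\in\mathcal N$ with $\|a-\bar a\|_2\le\rho$.

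Let $m$ be the first index with $\sqrt R\,\eta_m\rho\le\epsilon/4$. Let $J$ be the last index with $\eta_J\ge\epsilon L^{4/5}d^{-9/10}$. Since $2/3\le\lambda<1$,
$$\eta_m=\widetilde\Theta(\epsilon\sqrt L/d),\qquad\eta_m\le\epsilon/\sqrt d\le\eta_J.$$
Also $m=O(\log(dR))$, so Lemma C.6 applies when $C_0$ is large.

**Algorithm 2 (Estimation on a general active set).**

1. Estimate the means on $\mathcal N$ to accuracy $\epsilon/2$ by Proposition C.2.
2. Run Lemma C.6 to obtain $z=(x,v)$. On an abort, use $z=(0,1)$.
3. Compute an estimate $\hat\theta$ of $\theta+b_J(z)$ by Lemma C.5, as specified below.
4. Repeat steps 2–3 independently $\widetilde O(1)$ times. Estimate $\mu(a)$ by $\hat\mu(\bar a)$ plus the median of the values $\langle\hat\theta,a-\bar a\rangle$.

**Proof of Theorem 3.2(2).**

*Accuracy.* In step 3 the penalty's contribution to the gradient is known. For the rest, draw $g$, draw $(a,a')\sim q_{x+\sqrt vg}$, and put
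$$c=\frac{\|x+\sqrt v\,g\|_K}{2R\sqrt v}\,\mathbf 1\{\|g\|_K\le R\}\in[0,1].$$
Apply Lemma C.5 at level $J$ with $\sigma=\epsilon/(400RW)\le\eta_J/\sqrt k$, and multiply the output by $2R$.

The indicator changes the target, in $\|\cdot\|_*$, by a negligible multiple of $\epsilon$. The ideal estimation error has expected dual norm at most $2R\sigma W=\epsilon/200$. So, with probability at least $0.8$, one repetition satisfies
$$\|b_J(z)\|_2\,\rho\le\epsilon/4,\qquad\|\hat\theta-\theta-b_J(z)\|_*\le\epsilon/4.$$
Since $a-\bar a\in K$, this gives $|\langle\hat\theta-\theta,a-\bar a\rangle|\le\epsilon/2$ for all $a\in\mathcal V$ at once. A majority of the repetitions succeed except with negligible probability. All final estimates are then $\epsilon$-accurate.

*Cost.* The additive terms in Lemmas C.5 and C.6 total $\widetilde O(d^2+d^4/L^2)=\widetilde O(d^3)$. Each other term is $\widetilde O(d^E\epsilon^{-r})$, with $E$ as follows.

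| Part | Exponent |
|---|---|
| The net | $E_1=\max\{1+\lambda r/2,\ r/2+\lambda\}$ |
| Finest stage of the walk | $E_2=r(1-\lambda/2)$ |
| Coarsest stage of the walk | $E_3=(4+12\lambda+9r-8\lambda r)/10$ |
| The gradient estimate | $7/4+(r-3/2)(9-8\lambda)/10=E_3$ |

Note that $E_3-E_2=(4-r)(1+3\lambda)/10$. In terms of $r$, definition (1) has three cases.

- If $3/2<r\le2$, then $\lambda=(9r-6)/(13r-12)$, and $E_2\le E_3=1+\lambda r/2$.
- If $2\le r\le4$, then $\lambda=(2r+2)/(4r-1)$, and $E_2\le E_3=r/2+\lambda$.
- If $r\ge4$, then $\lambda=r/(r+2)$, and $E_3\le E_2=r/2+\lambda$.

In every case $E_2,E_3\le E_1$, and $d^{E_1}=G(d^\lambda)^r$. Algorithm 2 therefore uses $\widetilde O(G(d^\lambda)^r\epsilon^{-r}+d^3)$ queries, all to $\mathcal V$. Equation (6) completes the proof. □
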